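\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ue}{\underline{e}}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\op}{o_P(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Self-organized criticality and a square-root law for the coherence time\\ in homeostatic block-GOE networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

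\begin{abstract}
Block-\emph{Gaussian orthogonal ensemble} (block-GOE) networks show frequency-dependent criticality only when their coupling is tuned to the edge of instability. We prove that a local plasticity rule does this tuning. Each excitatory--inhibitory pair adjusts its self-coupling at a rate $\eps$, within a fixed range that contains the required value, to hold its variance at a target. As $N\to\infty$ and $\eps\to0$, with no relation between the two, every stationary state approaches the edge of instability for all targets above a threshold. For homogeneous symmetric couplings, such a threshold exists exactly when the variance at the edge is finite, which includes lattices in three or more dimensions. For block-GOE networks we also find the exponents at fixed small $\eps$ and $N\to\infty$, assuming a target strictly above threshold and a range that excludes single-site instabilities. Up to logarithms, the mean-square distance of the couplings from their critical value is $\eps^{1/2}$, the coherence time is $\eps^{-1/2}$, and the normalized effective dimensionality is at most $\eps^{3/4}$.
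\end{abstract}

\maketitle

\section{Introduction}

The \emph{critical brain hypothesis} needs a mechanism. If neural circuits work near an instability, something must bring them there, and a neuron has access only to its own activity. Homeostatic plasticity is a leading candidate~\cite{ZPL}. A standard objection is that nonconservative models become critical only when their parameters are tuned to the size of the network~\cite{Bon}.

Calvo \emph{et al.}~\cite{Calvo} introduced block-GOE networks to model criticality at a nonzero frequency. Grammenos and Hristopulos~\cite{GH} computed their spectra and autocovariance exactly, with the coupling set by hand. They observed that the variance of these networks stays finite at the edge of instability, whereas it diverges for i.i.d.\ Gaussian connectivity~\cite{HS}. This raises the question studied here: what happens if the neurons try to maintain a larger variance than any uniformly damped, stable network provides?

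For a \emph{global} constraint the answer is the condensation of the spherical model~\cite{KTJ,BDG}. Global adaptation has recently been proposed as a source of long neural time scales~\cite{CB,McC}. Local rules have been studied by simulation and approximate theory. Schubert and Gros~\cite{SG} regulate the spectral radius to a prescribed value. Magnasco, Piro and Cecchi~\cite{MPC} apply an anti-Hebbian rule to all synapses, and the geometric mean of the neuronal and synaptic times already appears in their analysis. Our rule is the diagonal part of theirs. Its static, noise-averaged version is the saddle-point equation of the infinite-component spin glass~\cite{Has,AM}. That version describes the dynamics when plasticity is slower than every mode of the network. At criticality the slowest relaxation time diverges with $N$, so this assumption is itself a size-dependent tuning. We know of no earlier proof for the actual stochastic rule that avoids it.

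We prove two results about stationary states, with the plastic variables confined to a fixed range containing their limiting value. First, for homogeneous symmetric couplings, we identify the limit as $N\to\infty$ and the plasticity rate $\eps\to0$ in any manner. It is critical for a whole half-line of targets if the variance at the edge is finite, and for no target otherwise. Second, for block-GOE networks strictly above threshold, and with single-site instabilities excluded, we determine how a fixed small $\eps$ cuts off criticality at $N=\infty$. The \emph{coherence time} of the emergent oscillation is $\eps^{-1/2}$ up to logarithms.

\section{Theoretical framework}

The block-GOE network has $N=2n$ neurons and obeys~\cite{Calvo,GH}
\begin{equation}
\dot{\mathbf x}=-\mathbf x+\frac{\eta}{2}\begin{bmatrix}J&-\kappa J\\ \kappa J&J\end{bmatrix}\mathbf x+\boldsymbol\xi ,
\label{eq:GH}
\end{equation}
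where $\boldsymbol\xi$ is unit white noise and $J$ is an $n\times n$ GOE matrix with off-diagonal variance $1/n$. At $\eta=1$ it reaches the edge of instability, at frequency $\kappa$. We allow any $\eta>0$ and make the diagonal of $J$ plastic, replacing $J$ by $J-\operatorname{diag}(\lambda_i-2/\eta)$. Pair $i$ raises its damping $\lambda_i$ in proportion to $x_i^2+x_{n+i}^2-2V$, where $V$ is the \emph{target variance}. The rule has no information about $J$, $\eta$, $\kappa$ or $N$.

Write $x_i(t)+\iu x_{n+i}(t)=\sqrt{2V}e^{\iu\kappa t}\psi_i(\eta t/2)$, $z=1+\iu\kappa$ and $T=1/(\eta V)$. In the rescaled time the model is
\begin{align}
\dd\psi&=-zS\psi\,\dd t+\sqrt{2T}\,\dd B,\qquad S=\operatorname{diag}(\lambda)-J,\label{eq:psi}\\
\dot\lambda_i&=\eps\,(|\psi_i|^2-1-r_i).\label{eq:lam}
\end{align}
The $B_i$ are independent complex Brownian motions with $\ee|B_i(t)|^2=t$, and $0<\eps<1$. The term $r_i$ confines $\lambda_i$ to a fixed range $[a,b]$. It equals $|\psi_i|^2-1$ when $\lambda_i$ is at an endpoint and is pushed outward, and it vanishes otherwise.

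A \emph{stationary state} is an invariant law of $(\psi,\lambda)$ for a given $J$, and $\ee$ denotes the average in that state. We may average over the global phase of $\psi$, which is a symmetry. Stationary states exist for large $n$ in all cases below, and we do not assume uniqueness. Norms and traces are normalized: $\ip xy=n^{-1}\sum_i\bar x_iy_i$, $\|x\|_p^p=n^{-1}\sum_i|x_i|^p$, $\|x\|=\|x\|_2$ and $\tr=n^{-1}\Tr$.

\begin{definition}[Observables]
The envelope autocovariance, the coherence time and the normalized effective dimensionality are
\begin{equation}
\cC(\tau)=\ee\ip{\psi(0)}{\psi(\tau)},\qquad
\tau_{\rm coh}=\int_0^{1/\eps}|\cC(\tau)|^2\dd\tau,\qquad
D_N=\frac{(\tr\ee\psi\psi^*)^2}{\tr(\ee\psi\psi^*)^2}.
\end{equation}
The network-averaged autocovariance (NAAC) of Ref.~\cite{GH} is $\Tr_N[\mathbf C(\tau)]=V\real[e^{\iu\kappa\tau}\cC(\eta\tau/2)]$.
\end{definition}

\begin{definition}[Homogeneous network]
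A sequence of real symmetric matrices $J$ of bounded norm is homogeneous with spectral law $\rho$ if its largest eigenvalue tends to $\lambda_C=\max\operatorname{supp}\rho$, and
\begin{equation}
\frac1n\sum_i\Big|f(J)_{ii}-\int f\,\dd\rho\Big|\to0\quad\text{for every continuous }f.
\label{eq:hom}
\end{equation}
\end{definition}

GOE matrices are almost surely homogeneous, with the semicircle law and $\lambda_C=2$. Nearest-neighbor couplings on growing $d$-dimensional tori are also homogeneous.

\begin{definition}[Critical temperature]
Let $m(x)=\int(x-\mu)^{-1}\rho(\dd\mu)$ for $x\ge\lambda_C$, and $T_C=1/m(\lambda_C)\ge0$. Set $\lambda_*=\lambda_C$ if $T\le T_C$. Otherwise let $\lambda_*>\lambda_C$ be the solution of $Tm(\lambda_*)=1$.
\end{definition}

With uniform damping $x$, the limiting variance of $\psi_i$ is $Tm(x)$. Thus $T_C>0$ means that the variance at the edge is finite. For the GOE, $T_C=1$. For lattices, $T_C>0$ exactly when $d\ge3$.

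\section{Theoretical contributions}

\subsection{Self-organization to the edge of instability}

\begin{theorem}[Self-organization]\label{thm:1}
Let $J$ be homogeneous, $T>0$, $\kappa\in\mathbb R$ and $a<\lambda_*<b$. Let $n\to\infty$ with any rates $\eps_n\to0$ and any stationary states. Then $\ee\|\lambda-\lambda_*\|^2\to0$, and for every $\tau\ge0$,
\begin{equation}
\cC(\tau)\to\cC_*(\tau)=T\int\frac{e^{-z(\lambda_*-\mu)\tau}}{\lambda_*-\mu}\,\rho(\dd\mu)+1-Tm(\lambda_*).
\label{eq:Cstar}
\end{equation}
\end{theorem}

Appendix~\ref{app:B} contains the proof.

The limiting matrix $\lambda_*-J$ is at the edge of instability for all $T\le T_C$, and it is strictly stable for $T>T_C$. Below $T_C$, the excess variance $1-T/T_C$ appears as a \emph{condensate}, the nondecaying term in Eq.~\eqref{eq:Cstar}. Since $\eps_n$ is arbitrary, one may take $N\to\infty$ first.

\begin{remark}
For the block-GOE network the critical phase is $\eta V\ge1$. There the NAAC converges to
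\begin{equation}
\frac1\eta\real\!\left[e^{\iu\kappa\tau-z\eta\tau}\big(I_0(z\eta\tau)+I_1(z\eta\tau)\big)\right]+\Big(V-\frac1\eta\Big)\cos\kappa\tau ,
\end{equation}
where $I_0,I_1$ are modified Bessel functions. At $\eta=1$ the first term is the critical NAAC of Ref.~\cite{GH}. Its $\tau^{-1/2}$ decay, and the corresponding $|\omega-\kappa|^{-1/2}$ singularity of the power spectrum, now hold throughout the phase. They are accompanied by a sharp line at frequency $\kappa$.
\end{remark}

\subsection{Coherence time and effective dimensionality}

At fixed $\eps$ the condensate cannot persist. Its amplitude differs from site to site, and each site pushes back against its own amplitude. The next theorem gives the resulting scales. We write $\ell=\log(1/\eps)$.

\begin{theorem}[Square-root law]\label{thm:2}
Let $J$ be GOE, $0<T<1$, $\kappa\in\mathbb R$ and $1<a<2<b$. There are constants $p,C,\eps_0>0$ with the following property. For each fixed $\eps<\eps_0$, with probability over $J$ tending to one as $n\to\infty$, every stationary state satisfies
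\begin{align}
&\ell^{-p}\eps^{1/2}\le\ee\|\lambda-2\|^2\le\ell^{p}\eps^{1/2},\label{eq:a}\\
&|\cC(\tau)-\cC_*(\tau)|\le C\ell^{-1/2}\quad\text{for }0\le\tau\le\ell^{-p}\eps^{-1/2},\label{eq:b}\\
&\ell^{-p}\eps^{-1/2}\le\tau_{\rm coh}\le\ell^{p}\eps^{-1/2},\label{eq:c}\\
&D_N\le\ell^{p}\eps^{3/4}.\label{eq:d}
\end{align}
\end{theorem}

The proof occupies Appendices~\ref{app:C}--\ref{app:E}. The condition $a>1$ prevents a single weakly damped site from creating a localized unstable mode.

Up to logarithms, the coherence time is the geometric mean of the neuronal time $1$ and the plasticity time $1/\eps$. The fluctuations in Eq.~\eqref{eq:a} are much larger than the order $\eps$ of ordinary stochastic averaging. The bound~\eqref{eq:d} is the collapse law $|\omega-\kappa|^{3/2}$ of Ref.~\cite{GH} evaluated at $|\omega-\kappa|=1/\tau_{\rm coh}$.

Neither proof uses the mixing time of the network. An exact balance law bounds the energy of the activity from above. The noise bounds it from below, and the gap between the bounds controls $\|\lambda-\lambda_*\|^2$. For the sharp exponent we show that low-energy vectors have nearly Gaussian entries. The plastic feedback then acts on unstable modes as a weak linear force, which cannot hold a band growing much faster than $\sqrt\eps$.

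\section{Conclusions}

For homogeneous symmetric couplings, the finite variance at the edge noted in Ref.~\cite{GH} is exactly the condition under which slow local homeostasis has a critical phase. The plasticity rate need not be tuned to the network size. Under the hypotheses of Theorem~\ref{thm:2}, a fixed rate cuts off the critical correlations of a block-GOE network at the time $\eps^{-1/2}$, up to logarithms.

The results concern stationary states and a bounded plastic range containing $\lambda_*$. The couplings converge in mean square, and we make no claim about individual eigenvalues of $S$. We have not proved a lower bound matching Eq.~\eqref{eq:d}, and the logarithms are not optimized. Nonsymmetric $J$ is not covered.

\appendix

\section{Notation and two basic estimates}\label{app:A}

\subsection{Notation}

Constants $c,C>0$ do not depend on $n,\eps$ or the auxiliary parameters $\delta,\theta$. The symbol $\op$ denotes a term that tends to zero in probability as $n\to\infty$ with $\delta,\theta$ fixed. Vectors multiply entrywise and act as diagonal matrices. We write $\underline x=n^{-1}\sum_ix_i$ and $\Av_Lf=L^{-1}\int_0^Lf\,\dd t$. The stationary process and $B$ are extended to all real times, and $\cF_0$ is the past at time $0$.

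For small $\delta>0$ put
\begin{equation}
\lambda^0=\lambda_*+\delta,\qquad\Gamma=\lambda^0-J,\qquad e=\lambda-\lambda^0,\qquad m_0=m(\lambda^0)\le1/T .
\end{equation}
Then $S=\Gamma+e$, and $\delta/2\preceq\Gamma\preceq C$ for large $n$. Let $\|x\|_\Gamma^2=\ip x{\Gamma x}$, $S_0=S(0)$ and $e_0=e(0)$. Equation~\eqref{eq:psi} becomes
\begin{equation}
\dd\psi=-z(S_0\psi+u)\dd t+\sqrt{2T}\,\dd B,\qquad u(t)=[\lambda(t)-\lambda(0)]\psi(t).
\label{eq:frozen}
\end{equation}

We often use Gaussian concentration in the following form. Suppose that $w$ is centered Gaussian given $\cF_0$, with covariance bounded uniformly in $n$. Then bounded $\cF_0$-measurable quadratic forms in $w$, and such functions of $w$ that are Lipschitz for $\|\cdot\|$, lie within $\op$ of their conditional means.

\subsection{Balance law}

\begin{lemma}\label{lem:bal}
For large $n$, stationary states exist. Each satisfies $\ee\|\psi\|^2\le C$, $\ee\|\psi\|^4\le C\eps^{-2}$ and
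\begin{equation}
\ee\cD=0,\qquad\cD=\|\psi\|_\Gamma^2-T+\ue+\ip er,\qquad\ip er\ge c\|r\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V=\frac12\|\psi\|^2+\frac1{2\eps}\|e\|^2$. In It\^o's formula the terms $\ip e{|\psi|^2}$ cancel, so the drift of $\mathcal V$ is $-\cD$. The last inequality holds because $r_i\ge0$ at $b$ and $r_i\le0$ at $a$.

The same computation with $b$ in place of $\lambda^0$ gives a function $\mathcal V_b$ whose drift is at most $C-c\|\psi\|^2\le C/\eps-c\mathcal V_b$. The drift of $\mathcal V_b^2$ is then at most $C/\eps^2-c\mathcal V_b^2$. The process is Feller, so invariant laws exist by the Krylov--Bogoliubov theorem, and all of them obey the fourth-moment bound. The mean drifts of $\mathcal V_b$ and $\mathcal V$ therefore vanish, which gives the other claims.
\end{proof}

\subsection{Noise floor}

Fix $\theta\in[\delta,1]$ and define
\begin{equation}
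A=\max(S_0+2\theta,\theta),\quad U=A^{-1/2}\Gamma A^{-1/2},\quad\hat U=\min(U,2),\quad H=A^{1/2}\hat UA^{1/2},\quad Y=\int_0^\infty e^{-\bar zAt}He^{-zAt}\dd t .
\end{equation}
Then $\bar zAY+zYA=H$, $0\preceq Y\preceq1$ and $2\tr Y=\tr\hat U$. Let $\dd\tphi=-zA\tphi\,\dd t+\sqrt{2T}\dd B$, with $\tphi(0)$ drawn afresh from its stationary law. Given $\cF_0$, each $\tphi(t)$ is Gaussian with covariance $TA^{-1}$. Put $\chi=\Gamma^{-1}H\tphi$ and $h=\ip{Y\tphi}\psi$. With $\Av=\Av_{1/\theta}$, set
\begin{equation}
\mathcal R=\theta\big(1+|h(1/\theta)|+\Av|h|\big)+\Av|\ip{Y\tphi}u| .
\end{equation}

\begin{lemma}\label{lem:floor}
Suppose that, on an event in $\cF_0$, the fraction of eigenvalues of $S_0$ below $-\theta$ is $\op$. Then on that event
\begin{equation}
\Av\|\psi\|_\Gamma^2-T+Tm_0\ue_0\ge c\|e_0\|^2+\Av\|\psi-\chi\|_\Gamma^2-C\mathcal R-\op .
\label{eq:floor}
\end{equation}
If $\lambda_*=\lambda_C$, then also $\ue_0\ge-3\theta-\op$. The rate $\eps$ may depend on $n$.
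\end{lemma}

\begin{proof}
It\^o's formula gives
\[
\dd h=\big[T\tr\hat U-\ip{H\tphi}\psi-z\ip{Y\tphi}{(S-A)\psi}\big]\dd t
\]
up to a martingale of size $O(n^{-1/2})$. Here $(S-A)\psi=u-2\theta\psi-E\psi$, where $E=A-S_0-2\theta$ is bounded and has rank $o_P(n)$. Both $\|EY\tphi\|$ and $h(0)$ are $\op$. Hence
\[
\Av\ip{H\tphi}\psi=T\tr\hat U+O(\mathcal R)+\op .
\]
Also $\|\chi\|_\Gamma^2=T\tr\hat U^2U^{-1}+\op$, and Eq.~\eqref{eq:hom} gives
\[
\tr U^{-1}=\tr A\Gamma^{-1}=1+m_0(\ue_0+2\theta)+\op .
\]
Expanding $\|\psi-\chi\|_\Gamma^2$, we find that the left side of Eq.~\eqref{eq:floor} equals
\[
\Av\|\psi-\chi\|_\Gamma^2+T\tr\big(2\hat U-\hat U^2U^{-1}+U^{-1}-2\big)+O(\mathcal R)+\op .
\]
The function under the trace is $(y-1)^2/y$ for $y\le2$ and $2-3/y$ for $y>2$. It is at least $\frac12(1-y)^2/(1+y)^2$. Now $A-\Gamma=X^*\frac{1-U}{1+U}X$ with $X=(1+U)^{1/2}A^{1/2}$, and $X^*X=A+\Gamma\preceq C$. The trace is therefore at least $c\tr(A-\Gamma)^2=c\|e_0+2\theta\|^2+\op$. This proves Eq.~\eqref{eq:floor}.

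For the last claim, take a continuous $f\ge0$ supported in $[\lambda_C-\theta,\infty)$ with $\int f\dd\rho=1$. Then $-\theta-\op\le\tr f(J)S_0\le\theta+\delta+\ue_0+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{app:B}

\subsection{Convergence of the couplings}

Fix $\theta=\delta$. Since $|\dot\lambda_i|\le\eps(|\psi_i|^2+1)$ and $\lambda$ is bounded, $\ee\|\lambda(t)-\lambda(0)\|_4^4\le C\eps_nt\to0$. H\"older's inequality gives
\begin{equation}
\ee|\ip w{u(t)}|\to0
\label{eq:small}
\end{equation}
for every $w$ that is centered Gaussian given $\cF_0$ with bounded covariance.

Let $P$ be the spectral projection of $S_0$ on $(-\infty,-\theta]$. For $L\ge1$ put $g=\sqrt{2T}\int_0^Le^{zS_0t}P\,\dd B$. Then $c\,\ee\tr P\le\ee\|g\|^2\le T/\theta$, and Eq.~\eqref{eq:frozen} gives
\[
e^{zS_0L}P\psi(L)=P\psi(0)+g-z\int_0^Le^{zS_0t}Pu\,\dd t .
\]
Pair this with $g$ and use $\ee\ip g{\psi(0)}=0$ and Eq.~\eqref{eq:small}. The result is $\ee\|g\|^2\le C\theta^{-1/2}e^{-\theta L}+o(1)$. Since $L$ is arbitrary, $\ee\tr P\to0$. Lemma~\ref{lem:floor} thus applies on the whole probability space.

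We have $\ee|h|\le C\theta^{-1/2}$, so $\ee\mathcal R\le C\sqrt\theta+o(1)$. Drop the term containing $\chi$ from Eq.~\eqref{eq:floor}. The amount by which the inequality can fail is then bounded, so we may take expectations. With Lemma~\ref{lem:bal},
\[
c\,\ee\big(\|e\|^2+\|r\|_1\big)+(1-Tm_0)\,\ee\ue\le C\sqrt\delta+o(1).
\]
If $\lambda_*=\lambda_C$, then $\ee\ue\ge-3\delta-o(1)$. Otherwise $1-Tm_0\to0$ as $\delta\to0$. In both cases, letting $n\to\infty$ and then $\delta\to0$ gives $\ee\|\lambda-\lambda_*\|^2\to0$ and $\ee\|r\|_1\to0$.

\subsection{Autocovariance}

Stationarity of $\lambda_i$ and of $(\lambda_i-\lambda_*)^3$ gives
\[
\ee\|\psi\|^2=1+\ee\underline r\to1,\qquad\ee\|(\lambda-\lambda_*)\psi\|^2=\ee\ip{(\lambda-\lambda_*)^2}{1+r}\to0 .
\]
Thus $S$ may be replaced by $S_*=\lambda_*-J$ in Eq.~\eqref{eq:psi}, with a forcing that vanishes in mean square. Let $\nu$ be a limit point of the measures $f\mapsto\ee\ip\psi{f(S_*)\psi}$. It is a probability measure on $[0,\infty)$. Stationarity of $\ip\psi{f(S_*)\psi}$ gives
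\[
\int sf(s)\,\nu(\dd s)=T\int f(\lambda_*-\mu)\,\rho(\dd\mu).
\]
This determines $\nu$ on $(0,\infty)$ and leaves the mass $1-Tm(\lambda_*)$ at zero. Finally, $\cC(\tau)=\ee\ip\psi{e^{-zS_*\tau}\psi}+o(1)\to\int e^{-zs\tau}\nu(\dd s)$. \qed

\section{Two uniform properties of the GOE}\label{app:C}

From now on the hypotheses of Theorem~\ref{thm:2} hold, so $\lambda_*=2$ and $m_0\le1$. The rate $\eps$ is fixed and small. We set
\begin{equation}
\delta=\ell^{10}\sqrt\eps,\qquad\phi(t)=\sqrt{2T}\int_{-\infty}^te^{-z\Gamma(t-t')}\dd B(t'),\qquad v=\psi-\phi .
\end{equation}
The process $\phi$ is a hand-tuned network driven by the same noise, with covariance $T\Gamma^{-1}$. By Kolmogorov's criterion, the paths of $B$, $\phi$, $\tphi$ and $\psi$ are bounded and equicontinuous in $\|\cdot\|$, in probability, on fixed time intervals. The $\op$ errors below are therefore uniform on such intervals.

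The state depends on $J$ in an unknown way, so the next two lemmas are uniform over all states.

\subsection{Spectrum of the frozen network}

For $\lambda\in[a,b]^n$, let $\varrho$ be the free convolution of the empirical law of $\lambda$ with the semicircle law. Let $x_0=\min\operatorname{supp}\varrho$. Define $S_0,e,A,U$ from $\lambda$ as above.

\begin{lemma}\label{lem:spec}
Fix $\theta\in[\delta,1]$. The following hold simultaneously for all $\lambda\in[a,b]^n$, up to errors $\op$.

(i) If $x_0\ge-\theta$, the fraction of eigenvalues of $S_0$ below $-\theta$ vanishes, $\tr A^{-1}\le1$, and
\[
\mathcal S:=\tr(U+U^{-1}-2)\le C(\theta+\|e\|^2+|\ue|).
\]

(ii) Suppose $x_0<-\theta$, and let $P$ be the spectral projection of $S_0$ on a fixed interval $\mathcal I\subset[-3\theta/4,0]$. Then $\tr P\ge c\sqrt\theta\,|\mathcal I|$. For a fixed continuous $f:\mathcal I\to[0,1]$, the vector $q_i=[Pf(S_0)]_{ii}/\tr P$ satisfies $\|(q-C)_+\|_1=0$ and $|\ip eq|\le C(\|e\|^2+|\ue|)$.

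(iii) $\tr(e\Gamma^{-1}e\Gamma^{-1})\le\|e\|^2+C\ue^2/\delta$.
\end{lemma}

\begin{proof}
Let $\omega(x)=x+\int(y-x)^{-1}\varrho(\dd y)$. For fixed nonreal $x$, the deformed semicircle law~\cite{PS} states that
\[
\tr\big[d\,(S_0-x)^{-1}\big]-\frac1n\sum_i\frac{d_i}{\lambda_i-\omega(x)}
\]
has mean tending to zero, uniformly over deterministic $\lambda$ and $|d_i|\le1$. By Gaussian concentration, a fixed deviation has probability at most $e^{-c'n^2}$. Nets for $(\lambda,d)$ have $e^{C'n}$ points, so the convergence holds for all $(\lambda,d)$ at once. The same argument, applied to polynomial approximations, makes the asymptotic freeness of $e$ and $\Gamma$ uniform. This gives $\tr(e\Gamma^{-1}e\Gamma^{-1})=m_0^2\|e\|^2+\ue^2(\tr\Gamma^{-2}-m_0^2)+\op$, and hence (iii).

By Biane~\cite{Bia}, $\omega$ extends continuously to the real axis, $\varrho$ has density $\imag\omega/\pi$, and
\begin{equation}
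\frac1n\sum_i|\lambda_i-\omega(x)|^{-2}\le1,
\label{eq:biane}
\end{equation}
with equality where the density is positive. Consequently $|\omega(x)-x|\le1$. In the upper half-plane, $\omega'=[1-n^{-1}\sum_i(\lambda_i-\omega)^{-2}]^{-1}$ has real part at least $1/2$. For $x\le0$ we have $\lambda_i-\real\omega(x)\ge a-1$. On that half-line the spectral measure at site $i$ is therefore $|\lambda_i-\omega(x)|^{-2}\varrho(\dd x)$. The density of $\varrho$ is bounded, so piecewise continuous test functions are allowed.

It follows that $q$ in (ii), and the diagonal of $A^{-1}$ in (i), are within $\op$ in $\|\cdot\|_1$ of $F(\lambda_i)$, where $F$ is bounded by $C$ and $C$-Lipschitz. In (i), $F(\lambda)=[\lambda-\omega(-2\theta)]^{-1}$. For any such $F$,
\[
\ip e{F(\lambda)}=F(\lambda^0)\ue+O(\|e\|^2).
\]
Since $\mathcal S=\tr(A-\Gamma)(\Gamma^{-1}-A^{-1})$, this proves everything except the bound on $\tr P$.

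If $x_0<0$, equality holds in Eq.~\eqref{eq:biane} at $x_0$, where $\omega$ is real. For $x\in[x_0,0]$ we must have
\[
(\imag\omega(x))^2\ge2(a-1)[\real\omega(x)-\omega(x_0)]\ge(a-1)(x-x_0).
\]
Otherwise every term in Eq.~\eqref{eq:biane} would exceed its value at $x_0$. The density on $\mathcal I$ is thus at least $c\sqrt\theta$.
\end{proof}

\subsection{Low-energy vectors are nearly Gaussian}

The next lemma is a quantitative GOE analog of the Gaussianity of almost eigenvectors of random regular graphs~\cite{BS}. Its proof combines Gaussian conditioning, as in Ref.~\cite{Bol}, with the Sudakov--Fernique inequality.

\begin{lemma}\label{lem:gauss}
Fix $k$, a bound $K$ and times $t_1,\dots,t_k$. The following holds simultaneously for all $c_j\in[0,1]$ and all $x^j\in\mathbb C^n$ with $\|x^j\|\le K$. The empirical law over $i$ of $(c_j\phi_i(t_j)+x_i^j)_{j\le k}$ can be coupled to a centered Gaussian law on $\mathbb R^{2k}$ with mean-square distance at most $\sum_j\|x^j\|_\Gamma^2+\op$.
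\end{lemma}

\begin{proof}
Collect the real and imaginary parts of the $x^j$ in an $n\times2k$ matrix $X$, and use $\ip X{X'}=n^{-1}\Tr X^\top X'$. Let $\mathcal W(X)$ be the squared Wasserstein distance in question, maximized over the $c_j$.

Given $J$, the $\phi(t_j)$ are jointly Gaussian, and their covariances are continuous functions of $J$. Up to an arbitrarily small error, they are therefore sums of polynomials in $J$ applied to standard Gaussian vectors $g_1,\dots,g_s$ independent of $J$. Reveal $Jg_1,Jg_2,\dots,Jg_d$ in turn, and call the fresh Gaussian vector produced at step $j$ by the name $g_{j+s}$. This gives, in operator norm,
\[
J=\frac1n\sum_{j\le d}(g_jg_{j+s}^\top+g_{j+s}g_j^\top)+\Pi\tilde J\Pi+\op .
\]
Here all $g_j$ are independent, $\Pi$ projects on the orthogonal complement of $g_1,\dots,g_d$, and $\tilde J$ is an independent GOE matrix. For large fixed $d$, we may replace the $\phi(t_j)$ by bounded linear combinations of $g_1,\dots,g_d$. Then $\mathcal W$ does not depend on $\tilde J$.

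Condition on the $g_j$, and restrict to those $X$ with a given value $Q=X^\top\Pi X/n$. Let $G$ be an independent $n\times2k$ standard Gaussian matrix. The squared increments of $2\ip{\Pi X}{GQ^{1/2}}$ exceed those of $\ip{\Pi X}{\tilde J\Pi X}$ by
\[
\frac4n\,\|Q-X^\top\Pi X'/n\|_{\rm HS}^2\ge0 .
\]
The Sudakov--Fernique inequality says that, for Gaussian processes with the same mean function, larger increments give a larger expected supremum~\cite{AT}. The conditional mean of $\sup_X[\mathcal W(X)-\ip X{(2-J)X}]$ is thus at most that of
\[
\sup_X\big[\mathcal W(X)-2\|X\|^2+2\ip X{X^G}\big]+\op,\qquad X^G=GQ^{1/2}+\frac1n\sum_{j\le d}g_{j+s}g_j^\top X .
\]
Uniformly in $X$, we have $\|X^G\|=\|X\|+\op$. Moreover $X^G$ and the $\phi(t_j)$ are bounded combinations of finitely many independent Gaussian vectors, so $\mathcal W(X)\le\|X-X^G\|^2+\op$. The last supremum is therefore at most $\op$. Gaussian concentration in $\tilde J$, a finite net in $Q$, and $\Gamma\succeq2-J$ complete the proof.
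\end{proof}

These two lemmas involve only $J$ and $\phi$. By passing to subsequences, we may treat $J$ as a deterministic homogeneous sequence for which they hold. We then choose arbitrary stationary states.

\section{Distance from the edge}\label{app:D}

Define
\begin{equation}
M=1+\|\psi\|^2,\qquad\Theta=\delta+\|v\|_\Gamma^2+\|e\|^2+|\ue|+\|r\|_1,\qquad\Delta=\ell^{12}\sqrt\eps .
\end{equation}
We will prove
\begin{equation}
\ee\Theta\le C\Delta\quad\text{for large }n,
\label{eq:main}
\end{equation}
which contains the upper bound in Eq.~\eqref{eq:a}. Pathwise statements below hold outside events of probability $o(1)$ as $n\to\infty$. Errors $\op$ are absorbed using $\Theta\ge\delta$.

\subsection{Decomposition of the feedback}

Since $\|\phi\|^2=Tm_0+\op$, we have $c\delta M\le\Theta\le CM$. Let $x$ be $\psi(t)$ or $v(t)$. Lemma~\ref{lem:gauss} couples its entries to a Gaussian $G$ of variance at most $CM$, with mean-square error at most $\Theta$. Either $|x|\le2|x-G|$ or $|x|\le2|G|$, so
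\begin{equation}
\big\|x\,1_{|x|>\ell\sqrt M}\big\|^2\le4\Theta+CMe^{-c\ell^2}\le5\Theta .
\label{eq:tail}
\end{equation}
Split $\lambda(t)-\lambda(0)=\alpha+\alpha'$, where
\[
\alpha=\eps\int_0^t\big[\min(|\psi|^2,\ell^2M)-1\big]\dd t',\qquad\alpha'=\eps\int_0^t\big[(|\psi|^2-\ell^2M)_+-r\big]\dd t' .
\]
If $\int_0^t\Theta\le I$, with $I$ at most a fixed power of $\ell$, then
\begin{equation}
\|\alpha\|_\infty\le C\ell^2\eps I/\delta,\qquad\|\alpha'\|_1\le C\eps I,\qquad\|\alpha'\|_\infty\le C .
\label{eq:alpha}
\end{equation}
The last bound holds because $|\alpha+\alpha'|\le b-a$.

Take $I=\ell^5$, and let $w$ satisfy $\|(|w|-\ell\varsigma)_+\|\le\eps^{10}$ for some $\varsigma\ge1$. Equations~\eqref{eq:tail} and~\eqref{eq:alpha} give
\begin{equation}
|\ip w{\alpha'\psi}|\le\ell\varsigma\big(\ell\sqrt M\|\alpha'\|_1+\sqrt{5\Theta}\,\|\alpha'\|\big)+C\eps^{10}\sqrt M\le C\ell^4\varsigma\sqrt{\eps\Theta}.
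\label{eq:burst}
\end{equation}

For $\theta\in[\delta,1]$ put $L=\ell/\theta$. Call the interval $[0,1/\theta]$ \emph{good} if
\begin{equation}
\Theta(0),\ \Theta(1/\theta),\ \Theta(L),\ \Av_{1/\theta}\Theta,\ \Av_L\Theta\ \le\ \ell^4\theta .
\label{eq:good}
\end{equation}
In that case $\int_0^L\Theta\le\ell^5$. Translates are treated in the same way.

\subsection{Absence of an unstable band}

\begin{lemma}\label{lem:stab}
If $[0,1/\theta]$ is good, the edge $x_0$ associated with $\lambda(0)$ satisfies $x_0\ge-\theta$.
\end{lemma}

\begin{proof}
Suppose $x_0<-\theta$. Put $s=\theta/2$ and $c_0=1/(20|z|)$. Let $P$ be the spectral projection of $S_0$ on $[-s-c_0/L,-s]$, and define
\[
Z=\frac{L}{2c_0}(S_0+s)P,\qquad\Xi(t)=\sqrt{2T}\int_0^te^{-zst'}\dd B,\qquad g=P\,\Xi(L),\qquad\gamma^2=\ee[\|g\|^2\mid\cF_0].
\]
The operator norm of $Z$ is at most $1/2$. Lemma~\ref{lem:spec}(ii) gives $\gamma^2\ge c\sqrt\theta/\ell\ge\eps^{1/4}$.

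Let $\mathcal G$ be the family of vectors $Z^jg/\gamma$ and $Z^j\bar g/\gamma$, $j\ge0$. It is closed under $Z$ and under conjugation. Every $w\in\mathcal G$ satisfies
\[
\|w\|\le1+\op,\qquad|\ip w{\psi(0)}|\le\eps^{1/4},\qquad\|(|w|-\ell)_+\|\le\eps^{10},\qquad\|w\|_\Gamma^2\le C\Theta(0).
\]
These bounds are trivial if $2^{-j}\le\eps^{11}$. For the finitely many other $j$, they follow from Gaussian concentration and Lemma~\ref{lem:spec}(ii). For the last one, note that $\|w\|_\Gamma^2\le-\ip{e_0}{|w|^2}$, because $S_0$ is negative on the range of $P$.

Put $\beta_w(t)=e^{-zst}\ip w{\psi(t)}$ and $R=\sup|\beta_w(t)|$, over $w\in\mathcal G$ and $0\le t\le L$. Equation~\eqref{eq:frozen} gives
\begin{equation}
\beta_w(t)=\beta_w(0)+\ip w{\Xi(t)}-\frac{2c_0z}{L}\int_0^t\beta_{Zw}\,\dd t'-z\int_0^te^{-zst'}\ip wu\,\dd t' .
\label{eq:beta}
\end{equation}
We estimate the feedback $u=\alpha\psi+\alpha'\psi$. By Eq.~\eqref{eq:burst} and Cauchy--Schwarz,
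\[
\int_0^L|\ip w{\alpha'\psi}|\dd t\le C\ell^4\sqrt{\eps L\ell^5}\le C\ell^2\eps^{1/4}.
\]

For the other part, fix $t'\le t$ and let $y=\psi(t)/\sqrt{M_t}$ and $y'=\psi(t')/\sqrt{M_{t'}}$. Lemma~\ref{lem:gauss} couples $(w,y,y')$ to Gaussians $(G_0,G_1,G_2)$ of bounded variance, with mean-square error
\[
d^2\le C\Theta(0)+\Theta_t/M_t+\Theta_{t'}/M_{t'} .
\]
The function $\min(|\cdot|^2,\ell^2)$ is bounded by $\ell^2$ and is $2\ell$-Lipschitz. Replace $y$, $w$ and $y'$ by the Gaussians in this order, and then remove the cutoff. This changes $\ip w{\min(|y'|^2,\ell^2)y}$ into the mean of $\bar G_0G_1|G_2|^2$, with error $C\ell^2d$ (we take $d^2$ equal to its upper bound, so $d^2\ge c\delta$). Each term in Wick's formula contains a covariance with $G_0$, and these are within $Cd$ of the empirical ones. Hence
\[
|\ip w{\min(|y'|^2,\ell^2)y}|\le C\big(|\ip wy|+|\ip w{y'}|+|\ip{\bar w}{y'}|\big)+C\ell^2d .
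\]
Multiply by $M_{t'}\sqrt{M_t}$. Since $M\le C\Theta/\delta$ and $\Theta(0)\ge\delta$,
\[
M_{t'}\sqrt{M_t}\,d\le C\delta^{-3/2}\Theta_{t'}\sqrt{\Theta_t\Theta(0)} .
\]
Integrating over $t'\le t\le L$ and using Eq.~\eqref{eq:good}, we obtain
\[
\int_0^Le^{-st}|\ip w{\alpha\psi}|\dd t\le CR\,\eps L\int_0^LM\,\dd t+C\ell^{12}\eps\delta^{-3/2}\le C\ell^{-14}R+\eps^{1/4}.
\]

For small $\eps$, Eq.~\eqref{eq:beta} now gives $|\beta_w(t)-\ip w{\Xi(t)}|\le R/8+\gamma/100$. Since $\|P\,\Xi(t)\|\le\gamma+\op$, it follows that $R\le1.2\gamma$. For $w=g/\gamma$ we have $\ip w{\Xi(L)}=\gamma+\op$, so $|\beta_w(L)|\ge\gamma/2$. Thus
\[
\|\psi(L)\|\ge\gamma e^{sL}/3\ge\eps^{-3/8}/3 .
\]
But Eq.~\eqref{eq:good} gives $\|\psi(L)\|^2\le C\ell^4/\delta\le\eps^{-1/2}$, a contradiction.
\end{proof}

\subsection{Estimate on a good interval}

\begin{lemma}\label{lem:coer}
There is $c_1>0$ such that $\int_0^{1/\theta}(c_1\Theta-\cD)\dd t\le C\ell^2$ on a good interval. At all times, with no exceptional event, $c_1\Theta-\cD\le C(1+\|\phi\|^2)$.
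\end{lemma}

\begin{proof}
The second claim follows from $\|v\|_\Gamma^2\le2\|\psi\|_\Gamma^2+C\|\phi\|^2$.

For the first, Lemmas~\ref{lem:stab} and~\ref{lem:spec}(i) allow us to use Lemma~\ref{lem:floor} on the event $\{x_0\ge-\theta\}$. There $\|\tphi\|\le C$ and $\|\Gamma^{-1/2}Y\tphi\|^2\le C/\theta$. Writing $\psi=\phi+v$ gives $|h|\le C\sqrt{1+\Theta/\theta}$. The entries of $Y\tphi$ have conditional variance at most $T/\theta$, so Eq.~\eqref{eq:burst} applies with $\varsigma=\theta^{-1/2}$. With $\Av=\Av_{1/\theta}$,
\[
\Av|\ip{Y\tphi}u|\le C\ell^7\frac\eps\delta\,\ell^2\sqrt{\theta/\delta}+C\ell^6\sqrt\eps\le\theta .
\]
Hence $\mathcal R\le C\ell^2\theta$.

On this interval $\|\lambda(t)-\lambda(0)\|_1\le\eps\int M\le\delta$, so $\ue$ and $\|e\|^2$ change by at most $C\delta$. Using $1-Tm_0\ge1-T$ and $\ue_0\ge-3\theta-\op$, we get
\begin{equation}
\Av\cD\ge c\big(\|e_0\|^2+|\ue_0|+\Av\|r\|_1+\Av\|\psi-\chi\|_\Gamma^2\big)-C\ell^2\theta .
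\label{eq:coer}
\end{equation}

It remains to replace $\chi$ by $\phi$. First,
\[
\|\chi-\tphi\|_\Gamma^2=T\tr(\hat U-U)^2U^{-1}+\op\le T\mathcal S+\op .
\]
Next, $x=\tphi-\phi$ solves $\dot x=-z\Gamma x-z(A-\Gamma)\tphi$, so
\[
\frac{\dd}{\dd t}\|x\|^2\le-\|x\|_\Gamma^2+|z|^2\|\Gamma^{-1/2}(A-\Gamma)\tphi\|^2=-\|x\|_\Gamma^2+|z|^2T\mathcal S+\op .
\]
As $\|x(0)\|\le C$, we have $\Av\|\chi-\phi\|_\Gamma^2\le C(\theta+\mathcal S)$. By Lemma~\ref{lem:spec}(i), $\Av\Theta$ is then at most $C\theta$ plus $C$ times the bracket in Eq.~\eqref{eq:coer}.
\end{proof}

\subsection{Summation over time scales}

Start with $[0,1/\delta]$, and repeatedly bisect every interval that is not good and has length at least $2$. By Lemma~\ref{lem:coer}, each final interval contributes at most $C\ell^2$ to $\int(c_1\Theta-\cD)$. The number of final intervals is one more than the number of bisections.

There are at most $C\ell$ levels. The level of length $1/\theta$ has $\theta/\delta$ intervals. By stationarity and Markov's inequality, each fails to be good with probability at most $5\ee\Theta/(\ell^4\theta)$. The exceptional events contribute $o(1)$, by the second part of Lemma~\ref{lem:coer}. Since $\ee\cD=0$,
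\[
\frac{c_1\ee\Theta}{\delta}\le C\ell^2\Big(1+\frac{C\,\ee\Theta}{\ell^3\delta}\Big)+o(1).
\]
For small $\eps$ the second term is absorbed on the left. This proves Eq.~\eqref{eq:main}.

\section{Coherence time and dimensionality}\label{app:E}

In this appendix $\lesssim$ hides fixed powers of $\ell$. We use the identity
\begin{equation}
\Av_L|\psi_i|^2=1+\frac{\lambda_i(L)-\lambda_i(0)}{\eps L}+\Av_Lr_i .
\label{eq:int}
\end{equation}

\subsection{Persistence of the oscillation}

Let $L=\ell\Delta/\eps$ and $0\le\tau\le L$. Consider the event on which $\Theta(0)$ and $\Av_{3L}\Theta$ are at most $\ell\Delta$. Its complement has probability at most $C/\ell$. Averaging Eq.~\eqref{eq:int} over $i$ and using $\ee|\ue|+\ee\|r\|_1\le C\Delta$ gives $\ee|\Av_{3L}\|\psi\|^2-1|\le C/\ell$. The complement therefore contributes at most $C/\ell$ to $\ee\Av_{3L}\|v\|^2$.

We have $\dot v=-z(S_0v+F)$ with $F=e_0\phi+u$. On the event above, we claim that
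\begin{equation}
|\ip{v(t')}{F(t)}|\lesssim\Theta(t)+\Theta(t')\qquad(L\le t,t'\le3L).
\label{eq:bil}
\end{equation}
For the term $\alpha\psi$, use $\|\alpha\|_\infty\lesssim\delta$ and $M\le C\Theta/\delta$. For $\alpha'\psi$, bound the pairing by $\ip{|\alpha'|}{|v(t')|^2+|\psi(t)|^2}$ and use Eqs.~\eqref{eq:tail} and~\eqref{eq:alpha}. For $e_0\phi$, note that $\phi(t)$ is $e^{-z\Gamma t}\phi(0)$, of norm at most $\eps^{10}$, plus a Gaussian vector independent of $\cF_0$ with covariance at most $T\Gamma^{-1}$. Lemma~\ref{lem:spec}(iii) then gives $\|\Gamma^{-1/2}e_0\phi(t)\|^2\lesssim\sqrt\eps$, and Cauchy--Schwarz proves the claim.

Put $x(t)=\int_t^{t+\tau}v$ and $G(t)=\int_t^{t+\tau}F$. Then $\dot x=v(t+\tau)-v(t)=-z(S_0x+G)$, so
\[
\frac{\dd}{\dd t}\|x\|^2=-2\ip x{S_0x}-2\real z\ip xG,\qquad
\frac{\dd}{\dd t}\ip x{S_0x}=-\frac{2\|\dot x\|^2}{|z|^2}-2\real\ip{\dot x}G .
\]
Let $\zeta$ be a smooth probability density supported in $(L,2L)$, with $|\zeta^{(j)}|\le CL^{-1-j}$ for $j\le2$. Two integrations by parts and Eq.~\eqref{eq:bil} give
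\[
\frac2{|z|^2}\int\zeta\|\dot x\|^2=\int\Big[\tfrac12\zeta''\|x\|^2-\zeta'\real z\ip xG-2\zeta\real\ip{\dot x}G\Big]\lesssim\frac{\tau^2}{L^2}+\frac{\tau^2\sqrt\eps}{L}+\tau\sqrt\eps .
\]
By stationarity,
\begin{equation}
\ee\|v(\tau)-v(0)\|^2\le\ell^{C}\tau\sqrt\eps+C/\ell .
\label{eq:incr}
\end{equation}

Since $\tr\Gamma^{-2}\le C\delta^{-1/2}$, we have $\ee|\ip{v(t)}{\phi(t')}|\le C\Delta^{1/2}\delta^{-1/4}\lesssim\eps^{1/8}$. Together with $\ee\|\psi\|^2=1+O(\Delta)$, this gives $\ee\|v\|^2=1-T+O(1/\ell)$. Also, uniformly in $\tau$,
\[
\ee\ip{\phi(0)}{\phi(\tau)}=\cC_*(\tau)-(1-T)+O(\sqrt\delta)+o(1).
\]
Equation~\eqref{eq:b} now follows from Eq.~\eqref{eq:incr}. It holds simultaneously in $\tau$ because $\cC$ is Lipschitz uniformly in $n$. Since $\cC_*(\tau)\to1-T$ as $\tau\to\infty$, we obtain the lower bound in Eq.~\eqref{eq:c}.

\subsection{Loss of coherence}

Let $L$ be arbitrary but independent of $n$, and put $\sigma^2=\ee\|\lambda-2\|^2$. Take $k$ equally spaced times $t_j\in[0,L]$. Lemma~\ref{lem:gauss} couples the entries of $(\psi(t_j))_j$ to a centered Gaussian vector $(G_j)_j$, with mean-square error per coordinate at most $k^{-1}\sum_j\Theta(t_j)$. Write $\mathrm E$ for the mean under this coupling.

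Let $Q=k^{-1}\sum_j|G_j|^2$. Moments of quadratic Gaussian polynomials are comparable, so
\[
\mathrm E|Q-1|\ge c\,(\operatorname{Var}Q)^{1/2}\ge c\Big(k^{-2}\sum_{j,j'}|\mathrm E\bar G_jG_{j'}|^2\Big)^{1/2}.
\]
Replace $G$ by $\psi$ on both sides. By Cauchy--Schwarz and Eq.~\eqref{eq:main}, the error has expectation at most $C\sqrt\Delta$. The exceptional event is negligible by the fourth-moment bound of Lemma~\ref{lem:bal}. Now let $k$ be large, which is permitted because $\ee\|\psi(t)-\psi(t')\|^2\le C|t-t'|$ for $|t-t'|\le1$. Equation~\eqref{eq:int} and Jensen's inequality give
\begin{equation}
\frac1L\int_0^{L/2}|\cC(\tau)|^2\dd\tau\le\frac{C\sigma^2}{(\eps L)^2}+C\Delta .
\label{eq:decay}
\end{equation}

With $L=2/\eps$ and $\sigma^2\le C\Delta$, we get $\tau_{\rm coh}\le C\Delta/\eps$. This is the upper bound in Eq.~\eqref{eq:c}.

Next let $\tau_1=\ell^{-p_1}\eps^{-1/2}$, with $p_1$ large enough for Eq.~\eqref{eq:b} to hold on $[0,\tau_1]$. Choose $L=\tau_1/(\ell\Delta)$. The left side of Eq.~\eqref{eq:decay} is then at least $c\tau_1/L=c\ell\Delta$. Hence $\sigma^2\ge\Delta(\eps L)^2$. Since $\eps L$ is a fixed power of $\ell$, this is the lower bound in Eq.~\eqref{eq:a}.

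\subsection{Effective dimensionality}

Let $P$ be the spectral projection of $\Gamma$ on $[0,\ell\Delta]$. The semicircle law gives $\tr P\le C(\ell\Delta)^{3/2}$ and $\ee\|P\phi\|^2\le C(\ell\Delta)^{1/2}$. Equation~\eqref{eq:main} gives $\ee\|(1-P)v\|^2\le C/\ell$. Thus $\ee\|P\psi\|^2\ge(1-T)/2$, and
\[
\tr(\ee\psi\psi^*)^2\ge\frac{(\ee\|P\psi\|^2)^2}{\tr P}\ge c\,(\ell\Delta)^{-3/2}.
\]
Since $\tr\ee\psi\psi^*\le C$, this proves Eq.~\eqref{eq:d} and completes the proof of Theorem~\ref{thm:2}. \qed

\begin{thebibliography}{99}
\bibitem{ZPL} R. Zeraati, V. Priesemann, and A. Levina, Self-organization toward criticality by synaptic plasticity, arXiv:2010.07888.
\bibitem{Bon} J. A. Bonachela, S. de Franciscis, J. J. Torres, and M. A. Mu\~noz, Self-organization without conservation: are neuronal avalanches generically critical?, J. Stat. Mech. (2010) P02015.
\bibitem{Calvo} R. Calvo, C. Martorell, G. B. Morales, S. Di Santo, and M. A. Mu\~noz, Phys. Rev. Lett. \textbf{133}, 208401 (2024).
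\bibitem{GH} K. Grammenos and D. T. Hristopulos, Exact power spectra and effective dimensionality in critical block-GOE networks, arXiv:2611.16427.
\bibitem{HS} Y. Hu and H. Sompolinsky, PLoS Comput. Biol. \textbf{18}, e1010327 (2022).
\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, and R. C. Jones, Phys. Rev. Lett. \textbf{36}, 1217 (1976).
\bibitem{BDG} G. Ben Arous, A. Dembo, and A. Guionnet, Aging of spherical spin glasses, Probab. Theory Relat. Fields \textbf{120}, 1 (2001).
\bibitem{CB} X. Chen and W. Bialek, Searching for long time scales without fine tuning, arXiv:2008.11674.
\bibitem{McC} K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger, and F. Morone, A minimal mechanism to generate long timescales without fine tuning, arXiv:2608.21586.
\bibitem{SG} F. Schubert and C. Gros, Local homeostatic regulation of the spectral radius of echo-state networks, arXiv:2101.10665.
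\bibitem{MPC} M. O. Magnasco, O. Piro, and G. A. Cecchi, Self-tuned critical anti-Hebbian networks, Phys. Rev. Lett. \textbf{102}, 258102 (2009); see also arXiv:0808.3996.
\bibitem{Has} M. B. Hastings, J. Stat. Phys. \textbf{99}, 171 (2000).
\bibitem{AM} T. Aspelmeier and M. A. Moore, Generalized Bose--Einstein phase transition in large-$m$ component spin glasses, Phys. Rev. Lett. \textbf{92}, 077201 (2004).
\bibitem{PS} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices} (AMS, 2011).
\bibitem{Bia} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
\bibitem{BS} \'A. Backhausz and B. Szegedy, On the almost eigenvectors of random regular graphs, Ann. Probab. \textbf{47}, 1677 (2019).
\bibitem{Bol} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry} (Springer, 2007), Theorem 2.2.3.
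\end{thebibliography}

\end{document}
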